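# Optimal Bounds for Simulating Boolean Queries while Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Auer and Long showed that a concept class which can be learned with $q$ equivalence and boolean queries can be learned with $q/\lambda$ equivalence queries alone, where $\lambda=\log_2(4/3)$. The factor $1/\lambda$ is optimal, but the known examples match the bound only up to an unbounded additive term. We find the best possible bound for every $q$. It is the length $D(q)$ of a simple chip game, and it is attained by a learner whose boolean queries are all membership queries. We prove that
$$\lfloor (q-18)/\lambda\rfloor\le D(q)<(q-1)/\lambda \qquad (q\ge 4),$$
and that there is a constant $\kappa$ with $D(q)=\lfloor (q-\kappa)/\lambda\rfloor$ for all $q$ outside a set of density zero. We also obtain the best possible bounds for learning functions with weak or strong reinforcement. For weak reinforcement, the earlier upper and lower bounds differed by a constant factor. Finally, we strengthen both sides of the Auer–Long inequality by passing to randomized learners, again with a bound that is tight up to an additive constant.

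## 1 Introduction

How many counterexamples can a learner save by asking yes/no questions about the target? Auer and Long [2] proved that the saving is at most a factor of about $2.41$. Their simulation runs a copy of the learner for each possible sequence of answers and combines the copies by a weighted vote.

We turn this simulation into a two-player game and show that the game loses nothing. Every concept class with a learner gives a strategy in the game. Conversely, every strategy gives a concept class with a learner that succeeds whichever counterexamples it receives. The best possible form of the Auer–Long theorem is therefore the length of the game, which we determine up to an additive constant. For concept learning the improvement over [2] is a bounded number of queries, and we prove that no larger improvement exists. For functions with more than two values and weak reinforcement, the same analysis also settles the leading constant.

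Section 2 states the main results and proves the equivalence with the game. Section 3 estimates the length of the game. Section 4 treats function learning, and Section 5 treats randomized learners.

## 2 The exact gain from boolean queries in on-line learning

In the on-line, or exact, learning model [1], the learner must identify a *target* $f$ from a known class $F\subseteq Y^X$. Our main interest is in *concept classes*, where $Y=\{0,1\}$. The proofs are the same for $Y=\{0,\dots,k-1\}$ with any $k\ge2$, so we work in that generality.

An *equivalence query* is an arbitrary hypothesis $h\in Y^X$. If $h=f$, learning ends and this query is not charged. Otherwise the learner is given some $x$ with $h(x)\ne f(x)$, and nothing else. A *boolean query* asks whether $f$ belongs to a chosen subset of $F$. A *membership query* is a boolean query of the form "Is $f(x)=1$?".

Let $\mathrm{opt_E}(F)$ be the least worst-case number of charged queries of a deterministic learner which uses only equivalence queries. We set $\mathrm{opt_E}(\emptyset)=-1$. For concept classes, $\mathrm{opt_E}$ is the optimal mistake bound, or Littlestone dimension [11]. Let $\mathrm{opt_{EB}}(F)$ be the corresponding number when boolean queries are also allowed. With $\lambda=\log_2(4/3)$, the main theorem of [2] says that every concept class satisfies
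$$\mathrm{opt_E}(F)\le \mathrm{opt_{EB}}(F)/\lambda. \tag{1}$$

The *$(k,q)$-game* is played by Builder and Remover. A *chip* has a *level* $j\in\{0,1,2,\dots\}$ and *weight* $2^j$. Builder begins by placing chips of total weight at most $2^q$ on the board. Each round has three steps.

1. Builder distributes the chips among $k$ piles, labelled by $Y$. Piles may be empty.
2. Remover names a pile. Its chips are *hit* and leave the board.
3. For each hit chip, of weight $w$ say, Builder may add new chips of total weight at most $w/2$, called its *children*. Builder may also discard chips that were not hit.

Thus a chip of weight 1 has no children, and a chip can be broken into smaller ones only when it is hit. Builder *survives* $d$ rounds if the board is nonempty after round $d$. Let $D_k(q)$ be the largest $d$ for which Builder can guarantee this, and write $D=D_2$. Remover can decrease the total weight in every round, so $D_k(q)$ is finite and can be computed by exhaustive search.

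**Theorem 2.1** *If $F\subseteq\{0,1\}^X$ and $\mathrm{opt_{EB}}(F)\le q$, then*
$$\mathrm{opt_E}(F)\le D(q).$$
*For every $q\ge1$, equality holds for some finite concept class which can be learned with at most $q$ equivalence and membership queries.*

**Theorem 2.2** *For all $q\ge4$,*
$$\left\lfloor\frac{q-18}{\lambda}\right\rfloor\le D(q)<\frac{q-1}{\lambda}. \tag{2}$$
*Moreover, there is a constant $\kappa\in[1,18]$ such that*
$$\frac{q-\kappa}{\lambda}-1\le D(q)\le\frac{q-\kappa}{\lambda}+o(1), \tag{3}$$
*and $D(q)=\lfloor(q-\kappa)/\lambda\rfloor$ for all $q$ outside a set of density zero.*

So, for each $q\ge4$, the bound $\lfloor q/\lambda\rfloor$ given by (1) exceeds the truth by at least 2 and at most 44. We do not determine the numerical value of $\kappa$.

An example of Maass and Turán [14] shows that (1) is tight up to a factor $1+o(1)$; see [2, 3]. Klasner and Simon [10] proved related bounds, in terms of the VC-dimension and the capacity function, for queries with a bounded number of answers. These too are tight up to lower-order terms.

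One might expect a logarithmic improvement of (1). Suppose a learner first asks $b$ boolean queries and then needs at most $r$ counterexamples. The binomial weighting bound of Cesa-Bianchi, Freund, Helmbold and Warmuth [5] gives $2^d\le 2^b\sum_{i\le r}\binom di$ for $d=\mathrm{opt_E}(F)$, and hence $b+r\ge\lambda d+\frac12\log_2d-O(1)$. Theorems 2.1 and 2.2 show that interleaving the two kinds of queries removes the logarithmic term entirely.

Our game is modelled on the chip formulation of liar games [15]. Without the splitting of chips it becomes the pathological liar game of Ellis and Yan [7], which Cooper and Ellis [6] analyzed for a linear number of lies.

Theorem 2.1 is the case $k=2$ of the next two lemmas. The first combines the copies and weights of [2] with the standard adversary argument of [11, 4].

**Lemma 2.3** *If $F\subseteq Y^X$ and $\mathrm{opt_{EB}}(F)\le q$, then $\mathrm{opt_E}(F)\le D_k(q)$.*

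**Proof:** If $\mathrm{opt_E}(V)\ge s\ge1$, then there is an $x\in X$ such that
$$\mathrm{opt_E}(\{f\in V:f(x)\ne y\})\ge s-1\quad\text{for all }y\in Y. \tag{4}$$
Otherwise we could choose, for each $x$, a value $h(x)$ violating (4). Asking $h$ and then continuing optimally would learn $V$ with at most $s-1$ counterexamples.

Let $A$ learn $F$ with at most $q$ queries. A *copy* of $A$ is a partial run whose answers are consistent with some member of $F$. A copy has used $i\le q$ charged queries, and we give it weight $2^{q-i}$. To *expand* a copy, we follow both answers to each boolean query until an equivalence query is reached, dropping branches that are consistent with no member of $F$. This process terminates and does not increase the total weight.

Suppose $\mathrm{opt_E}(F)\ge d\ge0$. Builder starts with one chip for each copy obtained by expanding the empty run. When $s$ of the $d$ rounds remain, Builder holds a class $V\subseteq F$ with $\mathrm{opt_E}(V)\ge s$, such that every $f\in V$ is consistent with some copy on the board. Initially $V=F$.

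Builder takes $x$ as in (4), and puts each copy in pile $h(x)$, where $h$ is its pending hypothesis. If Remover names $y$, each copy in pile $y$ receives the counterexample $x$ and is expanded, or is dropped if it has become inconsistent. Its children have at most half its weight, so the move is legal. Builder then replaces $V$ by $\{f\in V:f(x)\ne y\}$. For every $f$ in this class, $x$ is a valid counterexample for all copies in pile $y$, so the invariant is preserved.

After $d$ rounds $V$ is nonempty, and therefore so is the board. □

The converse requires more care. The game proceeds round by round, whereas a learner may receive a counterexample anywhere in the domain. We define the class so that every possible counterexample tells the learner when its current chip was hit. As in the example of [14], extra points of the domain store the answers to boolean queries.

**Lemma 2.4** *For every $q\ge1$ there are a finite set $X$ and a class $F\subseteq Y^X$ with $\mathrm{opt_E}(F)\ge D_k(q)$ which can be learned with at most $q$ equivalence and membership queries.*

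**Proof:** Let $d=D_k(q)$, and fix a strategy with which Builder survives $d$ rounds. For words over $Y$, write $u\preceq v$ if $u$ is a prefix of $v$, and $u\prec v$ if it is a proper prefix. Write $v^-$ for $v$ without its last letter.

For $|u|\le d$, let $C_u\neq\emptyset$ be the set of chips on the board after the rounds in which Remover plays $u$. For $|u|<d$ and $c\in C_u$, let $a(u,c)$ be the pile in which $c$ is placed next. Each chip $c$ has a level $j(c)$ and a *birthplace*, which is the word of moves that led to its creation. Chips with different birthplaces are regarded as different.

By Kraft's inequality, we can give the initial chips prefix-free binary codewords of lengths $q-j(c)$. Likewise, the children of a chip $c'$ that have a given birthplace receive prefix-free codewords of lengths $j(c')-1-j(c)$.

*The class.* The domain consists of *nodes* $u\in Y^{<d}$ and *tags* $(v,i)\in Y^{\le d}\times\{1,\dots,q\}$. The *address* of a node $u$ is $u$, and the address of a tag $(v,i)$ is $v$.

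For a chip $c$ with birthplace $v$, we define $h_c$ by starting from the function of its parent, or from the zero function if $c$ is initial, and making the following changes.

- Set $h_c(u)=a(u,c)$ for each node $u$ with $c\in C_u$.
- Write the codeword of $c$ on the tags $(v,1),(v,2),\dots$.
- If $v$ is nonempty and ends in $y$, set $h_c(v^-)=y+1\bmod k$.

Let $F$ consist of all the functions $h_c$.

The *lineage* of a chip $c$ is the sequence $c_0,\dots,c_m=c$ in which $c_0$ is initial and $c_{i+1}$ is a child of $c_i$. Let $v_0\prec\dots\prec v_m$ be the birthplaces. The changes made for $c_l$ affect only the node $v_l^-$ and points whose address has $v_l$ as a prefix. Also, $v_{i+1}\preceq v_l^-$ for $l>i+1$. Hence:

$(*)$ *If $h_{c_i}(z)\ne h_c(z)$, then $i<m$, and either $z$ is the node $v_{i+1}^-$ or $v_{i+1}$ is a prefix of the address of $z$.*

*Equivalence queries alone.* Let $\pi\in Y^d$ and $c\in C_\pi$. We claim that $h_c(u)\ne y$ whenever $uy\preceq\pi$ with $y\in Y$. In the lineage of $c$, take the largest $i$ with $v_i\preceq u$. Then $c_i\in C_u$.

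If $i<m$ and $uy=v_{i+1}$, then $(*)$ applied to $i+1$ gives $h_c(u)=h_{c_{i+1}}(u)\ne y$. Otherwise $c_i\in C_{uy}$, so $c_i$ was not in pile $y$, and $(*)$ gives $h_c(u)=h_{c_i}(u)=a(u,c_i)\ne y$. This proves the claim.

An adversary now starts at the empty word. At node $u$, it answers a hypothesis $h$ with the counterexample $u$ and moves to $uh(u)$. After $d$ queries it reaches some $\pi\in Y^d$. By the claim, all its answers are valid for the target $h_c$, for any $c\in C_\pi$. Thus $\mathrm{opt_E}(F)\ge d$.

*The learner.* Let the target be $h_c$, with lineage as above. The learner finds $c_0,c_1,\dots$ in turn. By $(*)$, the target agrees with $h_{c_i}$ on the tags with address $v_i$. In particular, the learner can identify $c_0$ by reading its codeword with $q-j(c_0)$ membership queries.

Knowing $c_i$, the learner asks the equivalence query $h=h_{c_i}$. If it is correct, learning ends. Otherwise let $\bar z$ be the address of the counterexample. We claim that $v_{i+1}=uh(u)$, where $u$ is the shortest word satisfying $v_i\preceq u\preceq\bar z$ and
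$$u=\bar z\quad\text{or}\quad uh(u)\preceq\bar z. \tag{5}$$

By $(*)$, $v_{i+1}^-\preceq\bar z$. If $v_i\preceq u\prec v_{i+1}^-$, then $u\ne\bar z$, and the letter following $u$ in $\bar z$ is a move that does not hit $c_i$. That letter differs from $a(u,c_i)=h(u)$, so (5) fails. For $u=v_{i+1}^-$, the last letter of $v_{i+1}$ hits $c_i$. Hence $v_{i+1}=uh(u)$, and (5) holds by $(*)$.

The learner thus knows $v_{i+1}$, and it identifies $c_{i+1}$ by reading $j(c_i)-1-j(c_{i+1})$ tags at that address. Including the equivalence query, this step costs $j(c_i)-j(c_{i+1})$. The total cost of reaching $c_i$ is therefore $q-j(c_i)\le q$. Learning ends at $c_m$ at the latest. □

As a small illustration, take $k=q=2$. Builder starts with two chips of weight 2, keeps the chips in different piles, and replaces a hit chip of weight 2 by one of weight 1. Each round costs at most one unit of weight, and Remover can always take at least one. So $D(2)=3$, whereas (1) allows 4.

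## 3 The length of the game

Put
$$\theta=1-\frac1{2k},\qquad p=\frac1{2k-1},\qquad \lambda_k=\log_2\frac1\theta=\log_2(1+p).$$
Then $\lambda_2=\lambda$. Since $\log_2(1+p)/p$ is decreasing and $p\le1/3$,
$$\lambda_k\ge3\lambda p>1.245\,p. \tag{6}$$

Our upper bounds use the weight argument of [2, 12], together with the fact that weights are integers.

**Lemma 3.1** *If $2^q\le2k$, then $D_k(q)=2^q-1$. If $2^q\ge2k$, then*
$$D_k(q)\le2k-1+\frac{q-\log_2(2k)}{\lambda_k}.$$
*If $q\ge4$, then $D_2(q)<(q-1)/\lambda$.*

**Proof:** Let Remover always name a heaviest pile. A total weight $W\ge1$ then becomes at most $\lfloor\theta W\rfloor\le W-1$, so $D_k(q)\le2^q-1$. This is an equality for $q=0$. For $2\le2^q\le2k$, Builder attains it by starting with $2^{q-1}$ chips of weight 2 and playing as in the illustration above.

If Builder survives $d\ge2k-1$ rounds, the weight is at least $2k$ when $2k-1$ rounds remain. So $2^q\theta^{d-2k+1}\ge2k$, which gives the second statement. For smaller $d$ that statement is immediate.

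For $k=2$, the same recurrence shows that surviving $0,1,\dots,7$ more rounds requires weight at least $1,2,3,4,6,8,11,15$, respectively. Hence surviving $d\ge7$ rounds requires
$$2^q\ge15\,(4/3)^{d-7}=\tfrac{32805}{16384}\,(4/3)^d>2\,(4/3)^d,$$
which gives $d<(q-1)/\lambda$. For $d<7$ and $q\ge4$ this inequality holds because $3/\lambda>7$. □

The main work is Builder's strategy. Builder loses weight in two ways: very heavy chips prevent an even division into piles, and chips of weight 1 vanish when hit. With even piles, the logarithm of the total weight falls by $\lambda_k$ per round. A lineage sampled in proportion to its final weight, however, is hit only at rate $p$. By (6) there is room between these two rates. We use it to keep most of the weight on chips that are far from both extremes.

Call the moment when $s$ rounds remain *time $s$*, and let
$$g(s)=\lfloor1.1\,ps\rfloor,\qquad G(s)=1.2\,ps+7.$$
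Let $\xi_1,\xi_2,\dots$ be independent bits, each equal to 1 with probability $p$. Consider the integer-valued walk, running towards time 0, given by
$$J_{s-1}=\begin{cases}J_s&\text{if }\xi_s=0,\\ \min\{J_s-1,\ g(s-1)\}&\text{if }\xi_s=1.\end{cases}$$
Let $P_s(j)$ be the probability that the walk started at $J_s=j$ satisfies $0\le J_t\le G(t)$ for all $t=s,\dots,0$.

**Lemma 3.2** *For all $d\ge1$, $P_d(g(d))\ge1/20$.*

**Proof:** Start the walk at $J_d=g(d)$, and let $H_s=\xi_1+\dots+\xi_s$. As in the martingale proof of the ballot theorem, the sequence $H_d/d,\ H_{d-1}/(d-1),\dots,H_1$ is a nonnegative martingale with mean $p$. By Doob's maximal inequality, with probability at least $1-1/1.1=1/11$ we have $H_s\le1.1\,ps$ for all $s\le d$. Since $H_s$ is an integer, this means $H_s\le g(s)$. On this event, downward induction on $s$ gives $J_s\ge H_s\ge0$ for all $s$.

Next suppose that $J_s>G(s)$ for some $s$. Let $t\ge s$ be the least index such that $t=d$ or $\xi_{t+1}=1$. Then $\xi_{s+1}=\dots=\xi_t=0$ and $J_s=J_t\le g(t)$. Consequently $1.1\,pt>1.2\,ps+7$, that is,
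$$t-s>\ell_t:=\frac1p\left(\frac{pt}{12}+\frac{35}{6}\right).$$
So $t\geq1$, and the sequence $\xi_t,\xi_{t-1},\dots$ begins with at least $\ell_t$ zeros. For fixed $t$ this has probability at most $e^{-p\ell_t}$. If $t<d$ we also need the independent event $\xi_{t+1}=1$. The probability that the walk ever exceeds $G$ is therefore at most
$$e^{-35/6}\Big(1+\sum_{t\ge1}p\,e^{-pt/12}\Big)\le13\,e^{-35/6}<0.04.$$
Finally, $1/11-0.04>1/20$. □

We now value each chip by its expected final yield against a random Remover, and divide the chips so that the choice of pile hardly matters. This principle is familiar from liar games and binomial weighting [15, 5, 6]. The new ingredient is the splitting rule. It preserves a constant fraction of the ideal yield, while the balancing errors have a sum bounded independently of the number of rounds.

**Lemma 3.3** *If $d\ge1$ and $q\ge\lambda_kd+18+\log_2(k-1)$, then $D_k(q)\ge d$.*

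**Proof:** By (6), $q\ge g(d)$. Builder starts at time $d$ with $2^{q-g(d)}$ chips of level $g(d)$. In the round from time $s$ to time $s-1$, a chip of level $j$ is treated as follows, where $j'=\min\{j-1,g(s-1)\}$.

- If it is hit and $j\ge1$, it is replaced by $2^{j-1-j'}$ chips of level $j'$.
- If it is not hit and $j>G(s-1)$, it is discarded.

These moves are legal, and all chips present at time $s$ have level at most $G(s)$. It remains to choose the piles.

Define the *value* of a chip of level $j$ at time $s$ to be $2^j\theta^sP_s(j)$. Let $\Phi_s$ be the total value on the board at time $s$. By Lemma 3.2,
$$\Phi_d\ge2^q\theta^d/20\ge2^{18}(k-1)/20>13000\,(k-1). \tag{7}$$

Consider a chip $c$ of level $j$ at time $s\ge1$. Its contribution to $\Phi_{s-1}$, directly or through its children, is
$$\alpha_c=2^j\theta^{s-1}P_{s-1}(j)\quad\text{if it is not hit},$$
$$\beta_c=2^{j-1}\theta^{s-1}P_{s-1}(j')\quad\text{if it is hit}.$$
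These formulas correctly give zero for a discarded chip and for a hit chip of level 0. We have $P_s(j)=(1-p)P_{s-1}(j)+pP_{s-1}(j')$, and also $\theta(1-p)=1-1/k$ and $\theta p=1/(2k)$. Hence
$$\Phi_s=\sum_c\alpha_c-\frac1k\sum_c(\alpha_c-\beta_c). \tag{8}$$

Let $M_s=2^{G(s-1)}\theta^{s-1}$. Then $0\le\alpha_c\le M_s$, since $\alpha_c=0$ when $j>G(s-1)$. Also $0\le\beta_c\le M_s$, since $j-1\le G(s)-1\le G(s-1)$. Thus $|\alpha_c-\beta_c|\le M_s$.

Call the sum of $\alpha_c-\beta_c$ over a pile its *load*. Builder places the chips one at a time, on a pile of least load if $\alpha_c\ge\beta_c$, and on a pile of greatest load otherwise. By induction, any two loads always differ by at most $M_s$. In the end, no load exceeds the average by more than $M_s$.

Now $\Phi_{s-1}$ equals $\sum_c\alpha_c$ minus the load of the pile that Remover names. So (8) gives $\Phi_{s-1}\ge\Phi_s-M_s$. By (6) and the inequality $1/(1-e^{-x})\le1+1/x$,
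$$\sum_{s=1}^dM_s\le2^7\sum_{i\ge0}2^{-0.045\,pi}\le128\big(1+32.1\,(2k-1)\big)\le12500\,(k-1).$$
Together with (7), this gives $\Phi_0>0$. The board is therefore nonempty after $d$ rounds. □

**Proof of Theorem 2.2:** Lemmas 3.1 and 3.3 with $k=2$ give (2). The lower bound in (2) holds for all $q\ge0$, since $D(q)\ge0$.

We next show that, for all integers $q,m\ge0$,
$$D(q+m)\le D(q)+\lceil m/\lambda\rceil. \tag{9}$$
In the $(2,q+m)$-game, let Remover name a heaviest pile in each of the first $\lceil m/\lambda\rceil$ rounds. The total weight is then at most $2^q$, so the position is a legal opening in the $(2,q)$-game. From it Builder can guarantee at most $D(q)$ further rounds, which proves (9).

Put $e(q)=q-\lambda D(q)$. The lower bound in (2) gives $e(q)<18+\lambda$. Define
$$\kappa=\sup_{q\ge0}e(q)-\lambda\le18.$$
The inequality $e(q)\le\kappa+\lambda$ is the lower bound in (3). By (9), $e(q')\ge e(q)-\lambda$ whenever $q'\ge q$. Hence $\liminf_{q\to\infty}e(q)\ge\kappa$, which is the upper bound in (3).

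Let $x_q=(q-\kappa)/\lambda$. Since $D(q)$ is an integer, (3) forces $D(q)=\lfloor x_q\rfloor$ unless $x_q$ is within $o(1)$ of an integer. As $\lambda$ is irrational, the sequence $x_q$ is equidistributed modulo 1. The exceptional $q$ therefore have density zero.

For every other $q$ we have $e(q)=\kappa+\lambda(x_q-\lfloor x_q\rfloor)$. By equidistribution, the last term takes arbitrarily small values at such $q\ge4$. Since $e(q)>1$ by (2), we get $\kappa\ge1$. □

## 4 Applications to function learning

For $|Y|>2$, the model of Section 2 is called learning with *weak reinforcement* [4], or bandit feedback. In this section we write its two complexities as $\mathrm{opt_{E,weak}}$ and $\mathrm{opt_{EB,weak}}$.

**Theorem 4.1** *Let $|Y|=k\ge2$ and $q\ge1$. The maximum of $\mathrm{opt_{E,weak}}(F)$, over all $X$ and $F\subseteq Y^X$ with $\mathrm{opt_{EB,weak}}(F)\le q$, is $D_k(q)$. It equals $2^q-1$ if $2^q\le2k$, and otherwise*
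$$\frac{q-\log_2k}{\lambda_k}-26k\ \le\ D_k(q)\ \le\ \frac{q-\log_2k}{\lambda_k}+k.$$

For $q\ge2\log_2k$, Theorems 3.1 and 3.2 of [2] place this maximum between $qk/18$ and $1.39\,qk$. Theorem 4.1 determines it up to a factor $1+o(1)$ whenever $q-\log_2k\to\infty$, uniformly in $k$. In particular, for each fixed $k$ the optimal factor in the analogue of (1) is $1/\log_2\frac{2k}{2k-1}$.

The new parts are the exact characterization and the lower bound. The numerical upper bound follows the argument of Auer and Long, and we believe that one of similar shape appears in [3]. For the related problem of prediction with expert advice under bandit feedback, bounds that are tight up to constant factors are given in [9].

**Proof of Theorem 4.1:** The first statement is Lemmas 2.3 and 2.4. The others follow from Lemmas 3.1 and 3.3, using
$$(2k-1)\ln2\le1/\lambda_k\le2k\ln2.$$
Indeed, these inequalities give $2k-1-1/\lambda_k\le k$ and $18/\lambda_k+1\le26k$. □

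With *strong reinforcement*, each counterexample $x$ comes with the value $f(x)$. Here the size of $Y$ plays no role, and $Y$ may be infinite. The following is the best possible form of the first inequality in Theorem 3.1 of [2].

**Theorem 4.2** *If $F\subseteq Y^X$ and $\mathrm{opt_{EB,strong}}(F)\le q$, then $\mathrm{opt_{E,strong}}(F)\le D(q)$. For every $q\ge1$ this is attained with $Y=\{0,1\}$.*

**Proof:** If $\mathrm{opt_{E,strong}}(V)\ge s\ge1$, then there are $x$ and $y_0\ne y_1$ such that both classes $V_b=\{f\in V:f(x)=y_b\}$ have $\mathrm{opt_{E,strong}}(V_b)\ge s-1$. Otherwise each $x$ would have at most one such value. Asking a hypothesis that takes this value wherever it exists, and then continuing optimally, would learn $V$ with at most $s-1$ counterexamples.

Builder now plays the two-pile game with the copies and the invariant of Lemma 2.3. A copy with hypothesis $h$ goes in pile 0 if $h(x)\ne y_0$, and in pile 1 otherwise. Every copy in pile $b$ then has $h(x)\ne y_b$. If Remover names $b$, these copies receive the counterexample $(x,y_b)$ and are expanded or dropped as before, and $V$ becomes $V_b$. The counterexample is valid for every $f\in V_b$, so the invariant is preserved. Builder therefore survives $d$ rounds whenever $\mathrm{opt_{E,strong}}(F)\ge d$.

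For $Y=\{0,1\}$ the two kinds of reinforcement coincide, and Lemma 2.4 gives equality. □

## 5 Randomized learning with and without boolean queries

We return to concept classes, now in the model of Maass [13]. The environment fixes $f\in F$ and a finite sequence $x_1,\dots,x_m$ in advance. In trial $t$, a randomized learner sees $x_t$, predicts $f(x_t)$, and is then told $f(x_t)$. Let $\mathrm{opt_{ER}}(F)$ be the optimal worst-case expected number of mistakes.

Let $\mathrm{opt_{EBR}}(F)$ be the optimal worst-case expected number of mistakes plus queries when the learner may also ask boolean queries at any time. Treating mistakes as counterexamples shows that $\mathrm{opt_{EBR}}(F)\le\mathrm{opt_{EB}}(F)$. It is also known [13] that $\mathrm{opt_E}(F)\le2\,\mathrm{opt_{ER}}(F)$. The next theorem therefore strengthens both sides of (1).

**Theorem 5.1** *For every nonempty $F\subseteq\{0,1\}^X$,*
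$$2\,\mathrm{opt_{ER}}(F)\le\frac{\mathrm{opt_{EBR}}(F)}{\lambda}.$$
*For every $q\ge1$ there is a class with $\mathrm{opt_{EBR}}(F)\le q$ and $2\,\mathrm{opt_{ER}}(F)\ge q/\lambda-45$.*

Thus boolean queries help a randomized learner by at most the factor $1/(2\lambda)\approx1.205$, and this factor is optimal. With the deterministic quantity $\mathrm{opt_{EB}}$ on the right, the inequality can also be obtained from the randomized voting rule of Vovk [16], used as in Section 4 of [2].

We use the following theorem of Filmus, Hanneke, Mehalel and Moran [8]. Consider a finite full binary tree with points of $X$ at its internal nodes, in which the two edges leaving each internal node are labelled 0 and 1. The tree is *shattered* if each leaf $\ell$ has some $f_\ell\in F$ agreeing with all labelled points on the path to $\ell$. Write $|\ell|$ for the depth of $\ell$. Then $2\,\mathrm{opt_{ER}}(F)$ is the supremum of $\sum_\ell|\ell|\,2^{-|\ell|}$ over all shattered trees.

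**Proof of Theorem 5.1:** Fix a shattered tree, a learner with boolean queries, and the learner's random bits. Let $C(\ell)$ be its cost when the target is $f_\ell$ and the points on the path to $\ell$ are presented in order.

Consider the following experiment, which is a probabilistic reading of the weights in [2]. Start at the root and present the point at the current node. Answer each boolean query by a fair coin. Declare the prediction correct with probability $2/3$ and wrong with probability $1/3$. Then follow the edge with the resulting label, and continue until a leaf is reached.

If the true run for $\ell$ has $b$ queries and $r$ mistakes, the experiment reproduces it with probability
$$2^{-b}(1/3)^r(2/3)^{|\ell|-r}=2^{-|\ell|}\,2^{\lambda|\ell|-C(\ell)}.$$
These events are disjoint for different leaves. So if $\ell$ is drawn with probability $2^{-|\ell|}$, then $\mathbf E\,2^{\lambda|\ell|-C(\ell)}\le1$. Jensen's inequality gives $\mathbf E\,C(\ell)\ge\lambda\,\mathbf E|\ell|$. This conclusion is trivial if some run has infinite cost.

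Averaging over the learner's random bits, we find a leaf whose expected cost is at least $\lambda\sum_\ell|\ell|2^{-|\ell|}$. Taking the supremum over shattered trees proves the inequality.

Finally, the class of Theorem 2.1 has $\mathrm{opt_{EBR}}(F)\le q$ and
$$2\,\mathrm{opt_{ER}}(F)\ge D(q)\ge\lfloor(q-18)/\lambda\rfloor\ge q/\lambda-45.\qquad\square$$
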